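\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{How Much Can Optimal Transport Amplify Errors in\\ Federated Inverse Reinforcement Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that cannot share demonstrations can still learn a common reward by fusing their local estimates through a Wasserstein barycenter. Let $\eps_1,\dots,\eps_K$ be the local errors, $\bar\eps$ their weighted mean, and $\Delta$ the ratio of the diameter of the state--action space to its spacing. Millard and Baheri bounded the resulting reward, parameter and policy errors by $O(\Delta\sqrt{\bar\eps})$. We prove that the reward and parameter errors are $O(\Delta\bar\eps)$ for every finite metric space and any number of clients, and that this is optimal in both $\Delta$ and $\bar\eps$. The sup-norm error, which controls the policy loss, is at most $\sum_j\eps_j$ regardless of the geometry, and this bound is exact. For equal weights we determine the worst-case amplification in every $\ell_q$ norm up to an absolute constant. Clients of total weight below $1/(2\Delta)$ can be omitted from the error terms, however inaccurate they are, and this threshold is also exact. A sup-norm bound extends to entropic barycenters at every regularization level.
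\end{abstract}

\section{Introduction}
Robots that perform the same task in different places have much to learn from one another, but their demonstrations are private and their onboard computation is limited. In federated inverse reinforcement learning (IRL), each robot therefore fits a rough reward of its own, and a server merges the results. The merging rule is useful only if moderate local errors remain moderate afterwards.

Millard and Baheri~\cite{MB} proposed merging by a Wasserstein barycenter on the shared state--action space. If that space has diameter $D$ and spacing $\delta$, their main theorem bounds the distance from the fused reward $\bar r$ to the true reward $r^\star$ by
\begin{equation}\label{eq:old}
\|\bar r-r^\star\|_2\le 2\sqrt2\,\Delta\,\frac{Z^\star}{\sqrt{Z_{\min}}}\,\sqrt{\bar\eps},\qquad \Delta:=D/\delta .
\end{equation}
Here $Z^\star$ is the total mass of the shifted true reward, and $Z_{\min}\le Z^\star$ is the smallest such mass among the true and local rewards. Both $\Delta$ and $Z^\star$ grow when the discretization is refined. Squaring their Wasserstein estimate gives a linear rate at once, but with the factor $\Delta^2$. Their analysis does not determine how much of this dependence on the geometry is necessary.

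We settle this question by comparing the dual potentials of the clients one level set at a time. Our contributions are the following.
\begin{enumerate}
\item We prove that $\|\bar r-r^\star\|_2\le22\,\Delta\,\bar\eps$ and $\|\bar r-r^\star\|_\infty\le\sum_j\eps_j$ under the hypotheses of~\cite{MB}. The same theorem tolerates arbitrarily inaccurate clients of total weight below $1/(2\Delta)$ (Theorem~\ref{thm:main}).
\item We obtain a policy guarantee that does not involve the geometry (Theorem~\ref{thm:policy}), and a sup-norm guarantee for the entropic barycenter used in practice (Theorem~\ref{thm:ent}).
\item We give matching lower bounds (Theorems~\ref{thm:lower} and~\ref{thm:star}). In particular, with $K$ equal weights, the worst-case value of $\|\bar r-r^\star\|_q/\bar\eps$ has order
\[
\Delta^{2/q}\,\min\{K,\Delta\}^{(1-2/q)_+},\qquad 1\le q\le\infty .
\]
\end{enumerate}

\section{Related Work}
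The usual federated aggregation rule is parameter averaging~\cite{McM}, and maximum entropy (MaxEnt) IRL~\cite{Zie} is a standard local learner. The fusion procedure and the error model studied here are those of Millard and Baheri~\cite{MB}, whose theorem is the closest earlier result. We know of no later improvement of it. Barycenters have since been used to regularize critics in federated distributional reinforcement learning~\cite{MB2}.

Wasserstein barycenters and their duality theory are due to Agueh and Carlier~\cite{AC}. Carlier, Delalande and M\'erigot~\cite{CDM} prove H\"older stability in Wasserstein distance under regularity assumptions on the inputs; see also Han and Zhu~\cite{HZ}. Heinemann, Munk and Zemel~\cite{HMZ} bound the effect of resampling finitely supported inputs, with constants that depend on the instance. For entropic barycenters~\cite{Ben}, Chizat~\cite{Chi} proves stability with constants that depend on the regularization, and Janati, Cuturi and Gramfort~\cite{JCG} analyze the smoothing bias. These works allow the unperturbed inputs to differ from one another. We consider inputs that estimate a single measure, and seek the best constants for the individual weights of the barycenter. On unbounded spaces barycenters have the same breakdown point as the mean~\cite{BTZ}; the tolerance we prove comes from the fixed finite support.

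Our level-set estimate is a comparison argument of a known type. Related principles include the ripple theorem of Granot and Veinott~\cite{GV} for network flows, the $L^1$ contraction of Jacobs, Kim and Tong~\cite{JKT}, and the comparison principles of L\'eger and Sylvestre~\cite{LS} for Kantorovich and entropic potentials. The barycenter program with three or more inputs is in general not a minimum-cost flow problem~\cite{Lin}. Our main technical contribution is to combine the pairwise comparisons into a Euclidean bound that loses nothing in the number of clients.

\section{Preliminaries \& Problem Formulation}

\subsection{Inverse Reinforcement Learning}
Consider a finite Markov decision process (MDP) with state--action space $\X=\mathcal S\times\mathcal A$, discount $\gamma\in(0,1)$ and a fixed initial distribution. Rewards are vectors in $\R^\X$. A policy $\pi$ has a normalized occupancy measure $\omega^\pi$ in the probability simplex $\mathcal P(\X)$, and its return is $J(\pi;r)=\langle\omega^\pi,r\rangle/(1-\gamma)$. We write $\pi_r$ for any policy that maximizes $J(\cdot\,;r)$. IRL estimates an unknown reward $r^\star$ from expert behavior.

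\subsection{Wasserstein Barycenter}
Let $d$ be a metric on $\X$ and put $c=d^2$. For $\mu,\nu\in\mathcal P(\X)$, the quantity $W_2^2(\mu,\nu)$ is the minimum of $\langle c,\Gamma\rangle$ over couplings $\Gamma$ of $\mu$ and $\nu$. Given positive weights $\alpha_j$ that sum to one, a \emph{barycenter} of $p_1,\dots,p_K$ is any minimizer of
\[
\nu\longmapsto\sum_{j=1}^K\alpha_jW_2^2(\nu,p_j)\qquad\text{over }\mathcal P(\X).
\]
We write $\TV(\mu,\nu)=\frac12\|\mu-\nu\|_1$, and $e_x$ for the unit mass at $x$.

\subsection{Problem Formulation}
We keep the two assumptions of~\cite{MB}.
\begin{assumption}[Finite metric support]\label{a1}
The space $(\X,d)$ is the same for all clients and has $n\ge2$ points. Its largest distance is $D$ and its smallest positive distance is $\delta$. We call $\Delta=D/\delta$ its aspect ratio.
\end{assumption}
\begin{assumption}[Features]\label{a2}
The feature matrix $\Phi\in\R^{n\times m}$ has independent columns. Its pseudoinverse $\Phi^\dagger=(\Phi^\top\Phi)^{-1}\Phi^\top$ has operator norm $\kappa_\Phi$.
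\end{assumption}
The server aims to recover $r^\star$ and $\theta^\star=\Phi^\dagger r^\star$.

\section{Methodology}
This section recalls the procedure of~\cite{MB} and fixes notation.

\subsection{Client-side Learning}
Client $j\in\{1,\dots,K\}$ computes an estimate $\hat r_j$, for example by MaxEnt IRL. We use only its accuracy,
\begin{equation}\label{eq:acc}
\|\hat r_j-r^\star\|_1\le\eps_j,\qquad\text{and write}\quad \bar\eps:=\sum_{j=1}^K\alpha_j\eps_j .
\end{equation}

\subsection{Aggregation}
Fix $\sigma>0$ such that $r^\star+\sigma\one$ and all $\hat r_j+\sigma\one$ have positive entries. Put $Z(r)=\one^\top(r+\sigma\one)$, $Z^\star=Z(r^\star)$, and
\[
p_j=\frac{\hat r_j+\sigma\one}{Z(\hat r_j)},\qquad p^\star=\frac{r^\star+\sigma\one}{Z^\star}.
\]
The server computes a barycenter $\bar p$ of $p_1,\dots,p_K$.

Alternatively, it computes the \emph{entropic barycenter} $\bar p^\lambda$ for some $\lambda>0$~\cite{Ben}. This is the common first marginal of the minimizer of
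\begin{equation}\label{eq:entdef}
\sum_{j=1}^K\alpha_j\sum_{y,x}\Gamma_j(y,x)\bigl(c(y,x)+\lambda\log\Gamma_j(y,x)\bigr),
\end{equation}
taken over $\Gamma_j\ge0$ with second marginals $p_j$ and equal first marginals.

\subsection{Parameter Recovery}
The fused reward is $\bar r=Z^\star\bar p-\sigma\one$, and the fused parameter is $\hat\theta=\Phi^\dagger\bar r$. We use the scale $Z^\star$ to match~\cite{MB}. The server need not know it. The observable scale $\sum_j\alpha_jZ(\hat r_j)$ is within $\bar\eps$ of $Z^\star$, so using it changes $\bar r$ by at most $\bar\eps$ in every $\ell_q$ norm. The optimal policies for $\bar r$ do not depend on the scale.

\section{Theoretical Results}
Our main result holds for any set $G$ of clients that carries enough weight. The server does not need to know $G$. Taking $G$ to be all clients gives $\rho=1$ and $\eps_G=\bar\eps$ below, which is the setting of~\eqref{eq:old}.

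\begin{theorem}[Optimal stability and parameter-error bound]\label{thm:main}
Suppose that Assumptions~\ref{a1} and~\ref{a2} and the accuracy bounds~\eqref{eq:acc} hold. Let $G\subseteq\{1,\dots,K\}$ satisfy
\[
\rho:=1-2\Delta\sum_{j\notin G}\alpha_j>0,\qquad\text{and put}\quad\eps_G:=\sum_{j\in G}\alpha_j\eps_j .
\]
Then every barycenter $\bar p$ satisfies
\begin{align}
W_2^2(\bar p,p^\star)&\le\frac{2D^2\eps_G}{\rho Z^\star},&
\|\bar r-r^\star\|_1&\le\frac{4\Delta^2\eps_G}{\rho},\label{eq:l1}\\
\|\bar r-r^\star\|_2&\le\frac{22\,\Delta\,\eps_G}{\rho^2},&
\|\hat\theta-\theta^\star\|_2&\le\frac{22\,\kappa_\Phi\,\Delta\,\eps_G}{\rho^2},\label{eq:l2}\\
\|\bar r-r^\star\|_\infty&\le\sum_{j\in G}\eps_j .\label{eq:linf}
\end{align}
\end{theorem}

\begin{proof}
We treat $p_0:=p^\star$ as an extra client of weight zero. For $0\le i,j\le K$ put $\eta_{ij}=\TV(p_i,p_j)$ and $\eta_j=\eta_{0j}$, and let $\eta=\sum_{j\in G}\alpha_j\eta_j$. The triangle inequality gives
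\begin{equation}\label{eq:pairs}
\sum_{i,j\in G}\alpha_i\alpha_j\eta_{ij}\le2\eta .
\end{equation}

\medskip\noindent(1) \emph{Normalization.}
If positive vectors $u,u'$ have sums $U\ge U'$, then
\[
\TV\Bigl(\frac uU,\frac{u'}{U'}\Bigr)=\sum_x\Bigl(\frac{u(x)}U-\frac{u'(x)}{U'}\Bigr)_+\le\frac{\|u-u'\|_1}{U}.
\]
Hence
\begin{equation}\label{eq:norm}
Z^\star\eta_j\le\eps_j,\qquad Z^\star\eta\le\eps_G .
\end{equation}
Since $\bar r-r^\star=Z^\star(\bar p-p^\star)$, it suffices to bound $\bar p-p^\star$ in terms of the $\eta_j$.

\medskip\noindent(2) \emph{Duality.}
For $0\le j\le K$ let $\Gamma_j$ be an optimal coupling of $\bar p$ and $p_j$. Then $(\bar p,\Gamma_1,\dots,\Gamma_K)$ solves the linear program
\[
\min_{\nu,\Gamma_j\ge0}\ \sum_{j=1}^K\alpha_j\langle c,\Gamma_j\rangle
\quad\text{subject to}\quad\sum_x\Gamma_j(y,x)=\nu(y),\quad\sum_y\Gamma_j(y,x)=p_j(x).
\]
Write optimal multipliers of these constraints as $\alpha_jf_j(y)$ and $\alpha_jg_j(x)$. Let $(f_0,g_0)$ be optimal dual potentials for the transport from $\bar p$ to $p_0$. Dual feasibility and complementary slackness give
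\begin{align}
f_j(y)+g_j(x)&\le c(y,x),&&\text{with equality if }\Gamma_j(y,x)>0\quad(0\le j\le K),\label{eq:dual1}\\
F(y):=\sum_{j=1}^K\alpha_jf_j(y)&\ge0,&&\text{with equality if }\bar p(y)>0 .\label{eq:dual2}
\end{align}
As $p_j$ has full support, $g_j(x)=\min_y\{c(y,x)-f_j(y)\}$ for every $x$. Thus $\max g_j-\min g_j\le D^2$.

Glue the couplings to obtain random points $Y,X_0,\dots,X_K$ with $(Y,X_j)\sim\Gamma_j$. Relations between random variables are understood almost surely. Define the displacements and the dual slacks
\[
a_i=d(Y,X_i),\qquad S_{ij}=c(Y,X_i)-f_j(Y)-g_j(X_i)\ge0 .
\]
For every $x\in\X$,
\begin{equation}\label{eq:inout}
\bar p(x)-p^\star(x)=\Pr(Y=x,\ a_0>0)-\Pr(X_0=x,\ a_0>0).
\end{equation}

\medskip\noindent(3) \emph{Little mass crosses any level set.}
Fix $0\le i,j\le K$, and put $w=w_{ij}=g_i-g_j$ and $v=v_{ij}=f_j-f_i$. The equality case of~\eqref{eq:dual1} gives
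\begin{equation}\label{eq:order}
S_{ij}=w(X_i)-v(Y),\qquad S_{ji}=v(Y)-w(X_j).
\end{equation}
So $w(X_j)\le v(Y)\le w(X_i)$. For every real $t$ it follows that
\begin{equation}\label{eq:level}
\Pr\bigl(w(X_j)\le t<w(X_i)\bigr)=p_i(w>t)-p_j(w>t)\le\eta_{ij}.
\end{equation}
In the same way, $\Pr(w(X_j)<t\le w(X_i))\le\eta_{ij}$. Use the first inequality at $t=v(x)$ and the second at $t=w(x)$ to get
\begin{equation}\label{eq:node}
\Pr(Y=x,\ S_{ij}>0)\le\eta_{ij},\qquad\Pr(X_i=x,\ S_{ij}>0)\le\eta_{ij}.
\end{equation}
Since $\max w-\min w\le2D^2$, we also have
\begin{equation}\label{eq:energy}
\E[S_{ij}+S_{ji}]=\langle w,p_i-p_j\rangle\le2D^2\eta_{ij}.
\end{equation}

\medskip\noindent(4) \emph{Displacement forces slack.}
Fix $0\le i\le K$. By~\eqref{eq:dual2}, $F(X_i)\ge0=F(Y)$. Therefore
\[
a_i^2\le\sum_{j=1}^K\alpha_j\bigl[a_i^2+f_j(X_i)-f_j(Y)\bigr].
\]
We bound each bracket in two ways. Since $f_j(X_i)\le-g_j(X_i)$, it is at most $S_{ij}$. Next, write $b=d(X_i,X_j)$. We have $f_j(X_i)\le b^2-g_j(X_j)$, $f_j(Y)=a_j^2-g_j(X_j)$ and $a_j\ge|a_i-b|$. So the bracket is also at most
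\[
a_i^2+b^2-a_j^2\le2a_ib .
\]
For $j\in G$ use $b\le a_i+a_j$. For $j\notin G$ use $2a_ib\le2Da_i\le2\Delta a_i^2$, which holds because $a_i=0$ or $a_i\ge\delta$. This yields
\begin{equation}\label{eq:local}
\rho\,a_i^2\le\sum_{j\in G}\alpha_j\min\bigl\{S_{ij},\ 2a_i(a_i+a_j)\bigr\}.
\end{equation}

\medskip\noindent(5) \emph{The Wasserstein, $\ell_1$ and $\ell_\infty$ bounds.}
By~\eqref{eq:local} with $i=0$ and~\eqref{eq:energy},
\[
W_2^2(\bar p,p^\star)=\E a_0^2\le\frac{2D^2\eta}{\rho},\qquad
\|\bar p-p^\star\|_1\le2\Pr(a_0>0)\le\frac{2\E a_0^2}{\delta^2}.
\]
With~\eqref{eq:norm}, this proves~\eqref{eq:l1}. If $a_0>0$, then~\eqref{eq:local} forces $S_{0j}>0$ for some $j\in G$. By~\eqref{eq:node}, both probabilities in~\eqref{eq:inout} therefore lie in $[0,\sum_{j\in G}\eta_j]$. This proves~\eqref{eq:linf}.

\medskip\noindent(6) \emph{Passing to square roots of the slacks.}
Interpolating the two bounds just proved would lose a factor $\sqrt K$ in $\ell_2$, even for equal weights. To avoid this loss, put
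\[
R_i=\sum_{j\in G}\alpha_j\sqrt{S_{ij}},\qquad R=\sum_{i\in G}\alpha_iR_i .
\]
We claim that
\begin{equation}\label{eq:root}
\rho^2a_0\le2R_0+4R .
\end{equation}
Fix an outcome and let $T(t)=\sum_{j\in G}\alpha_j(a_j-t)_+$. We have $2a_i(a_i+a_j)\le4a_i^2+2a_i(a_j-a_i)_+$ and $\min\{S_{ij},4a_i^2\}\le2a_i\sqrt{S_{ij}}$. Hence~\eqref{eq:local} implies
\[
\rho\,a_i\le2R_i+2T(a_i)\qquad(0\le i\le K),
\]
the case $a_i=0$ being trivial. The function $T$ is continuous, nonnegative and nonincreasing, so some $\tau\ge0$ satisfies $\rho\tau=2T(\tau)$. If $a_i\ge\tau$, then $2T(a_i)\le\rho\tau$. Consequently
\[
\rho\,(a_i-\tau)_+\le2R_i\qquad(0\le i\le K).
\]
Summing over $i\in G$ with weights $\alpha_i$ gives $\rho T(\tau)\le2R$, that is, $\rho^2\tau\le4R$. The case $i=0$ gives $a_0\le\tau+2R_0/\rho$. Since $\rho\le1$, the claim follows.

\medskip\noindent(7) \emph{Localized estimates.}
For a random point $V\in\X$ and a random variable $U\ge0$, define
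\[
\|U\|_V=\Bigl(\sum_{x\in\X}\bigl(\E[U\one_{V=x}]\bigr)^2\Bigr)^{1/2}.
\]
This functional is monotone, positively homogeneous and subadditive in $U$. For $V\in\{Y,X_0\}$, Cauchy--Schwarz together with~\eqref{eq:node} and~\eqref{eq:energy} gives
\[
\bigl\|\sqrt{S_{0j}}\bigr\|_V^2\le\sum_x\Pr(V=x,\ S_{0j}>0)\,\E[S_{0j}\one_{V=x}]\le2D^2\eta_j^2 .
\]
Thus
\begin{equation}\label{eq:R0}
\|R_0\|_Y\le\sqrt2D\eta,\qquad\|R_0\|_{X_0}\le\sqrt2D\eta .
\end{equation}

To treat $R$, let $\Psi(t)=\operatorname{sign}(t)\sqrt{|t|}$. Fix $i,j\in G$ and write $w=w_{ij}$. For any random point $V$ and any function $h:\X\to\R$, put
\[
I_{ij}=\Psi\bigl(w(X_i)-h(V)\bigr)-\Psi\bigl(w(X_j)-h(V)\bigr)\ge0 .
\]
We show that
\begin{equation}\label{eq:I}
\|I_{ij}\|_V\le2D\eta_{ij}.
\end{equation}
Let $N_x(t)=\Pr(V=x,\ w(X_j)\le t<w(X_i))$ and $B_x=\int_\R N_x(t)\,dt$. Then $N_x\le\eta_{ij}$ by~\eqref{eq:level}, and $\sum_xB_x\le2D^2\eta_{ij}$ by~\eqref{eq:energy}. For every $s>0$,
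\begin{align*}
\E[I_{ij}\one_{V=x}]=\int_\R\frac{N_x(t)\,dt}{2\sqrt{|t-h(x)|}}
&\le\frac{B_x}{2\sqrt s}+\eta_{ij}\int_{-s}^{s}\Bigl(\frac1{2\sqrt{|t|}}-\frac1{2\sqrt s}\Bigr)dt\\
&=\frac{B_x}{2\sqrt s}+\eta_{ij}\sqrt s .
\end{align*}
The infimum over $s$ is $\sqrt{2\eta_{ij}B_x}$. Squaring and summing over $x$ proves~\eqref{eq:I}.

First take $V=Y$ and $h=v_{ij}$. By~\eqref{eq:order}, $I_{ij}=\sqrt{S_{ij}}+\sqrt{S_{ji}}$, so $R=\frac12\sum_{i,j\in G}\alpha_i\alpha_jI_{ij}$. Then~\eqref{eq:I} and~\eqref{eq:pairs} give
\begin{equation}\label{eq:RY}
\|R\|_Y\le2D\eta .
\end{equation}

Next take $V=X_0$ and $h=w_{ij}$. Put $\zeta=v_{ij}(Y)-w_{ij}(X_0)=S_{0i}-S_{0j}$. Now
\[
I_{ij}=\Psi(S_{ij}+\zeta)+\Psi(S_{ji}-\zeta).
\]
The function $\Psi$ is increasing and satisfies $|\Psi(s)-\Psi(t)|\le\sqrt{2|s-t|}$. At most one of the two arguments is decreased by $\zeta$, so
\[
\sqrt{S_{ij}}+\sqrt{S_{ji}}\le I_{ij}+\sqrt{2|\zeta|}\le I_{ij}+\sqrt{2S_{0i}}+\sqrt{2S_{0j}} .
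\]
It follows that $R\le\frac12\sum_{i,j\in G}\alpha_i\alpha_jI_{ij}+\sqrt2R_0$. By~\eqref{eq:I}, \eqref{eq:pairs} and~\eqref{eq:R0},
\begin{equation}\label{eq:RX}
\|R\|_{X_0}\le4D\eta .
\end{equation}

\medskip\noindent(8) \emph{The Euclidean and parameter bounds.}
Insert~\eqref{eq:R0}, \eqref{eq:RY} and~\eqref{eq:RX} into~\eqref{eq:root}:
\[
\rho^2\|a_0\|_Y\le(2\sqrt2+8)D\eta\le11D\eta,\qquad
\rho^2\|a_0\|_{X_0}\le(2\sqrt2+16)D\eta\le19D\eta .
\]
Both probabilities in~\eqref{eq:inout} are nonnegative, and $\one_{a_0>0}\le a_0/\delta$. Therefore
\[
\|\bar p-p^\star\|_2^2\le\frac{\|a_0\|_Y^2+\|a_0\|_{X_0}^2}{\delta^2}\le\frac{482\,\Delta^2\eta^2}{\rho^4}.
\]
Since $482<22^2$, the reward bound in~\eqref{eq:l2} follows from~\eqref{eq:norm}. The parameter bound follows from $\hat\theta-\theta^\star=\Phi^\dagger(\bar r-r^\star)$.
\end{proof}

Theorem~\ref{thm:main} improves~\eqref{eq:old} wherever that bound is informative. The error never exceeds $\sqrt2Z^\star$, so~\eqref{eq:old} has content only when $\bar\eps<Z^\star/(4\Delta^2)$. Throughout that range, \eqref{eq:l2} is smaller by a factor of at least $\Delta/4$, and the factor tends to infinity as $\bar\eps/Z^\star\to0$. For small $\Delta$, the bound~\eqref{eq:l1} gains a factor of at least $2$, because a vector with zero sum has $\|\cdot\|_2\le\|\cdot\|_1/\sqrt2$. The theorem also gives exact recovery: if the inexact clients have total weight below $1/(2\Delta)$, then $\bar r=r^\star$. We next turn to control performance.

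\begin{theorem}[Policy--performance bound]\label{thm:policy}
In the setting of Theorem~\ref{thm:main}, for any transition kernel and any initial distribution,
\[
0\le J(\pi_{r^\star};r^\star)-J(\pi_{\bar r};r^\star)\le\frac2{1-\gamma}\min\Bigl\{\sum_{j\in G}\eps_j,\ \frac{22\,\Delta\,\eps_G}{\rho^2}\Bigr\}.
\]
\end{theorem}
\begin{proof}
We use the reduction in~\cite[Theorem~2]{MB}. Since $\pi_{\bar r}$ is optimal for $\bar r$, the loss is at most
\[
\frac{\langle\omega^{\pi_{r^\star}}-\omega^{\pi_{\bar r}},\ r^\star-\bar r\rangle}{1-\gamma}\le\frac{2\|\bar r-r^\star\|_\infty}{1-\gamma}.
\]
Now apply~\eqref{eq:linf} and~\eqref{eq:l2}.
\end{proof}

The guarantees of~\cite{MB} concern the unregularized barycenter, whereas the implementation there is entropic. The level-set argument also applies after regularization. Define the smoothing kernel and its largest row sum by
\[
Q(y,x)=\frac{e^{-c(y,x)/\lambda}}{\sum_{y'}e^{-c(y',x)/\lambda}},\qquad\Lambda=\max_y\sum_xQ(y,x).
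\]

\begin{theorem}[Entropic fusion]\label{thm:ent}
Suppose that Assumption~\ref{a1} and~\eqref{eq:acc} hold. Put $\bar r^\lambda=Z^\star\bar p^\lambda-\sigma\one$ and $r^{\star,\lambda}=Z^\star Qp^\star-\sigma\one$. For every $\lambda>0$,
\[
\|\bar r^\lambda-r^{\star,\lambda}\|_\infty\le(1+\Lambda)\sum_{j=1}^K\eps_j .
\]
If $\X$ is a product of $k$ equally spaced grids with the Euclidean metric, then $\Lambda\le2^k$ for every $\lambda$ and every resolution.
\end{theorem}
\begin{proof}
The minimizer of~\eqref{eq:entdef} is positive, because a positive feasible point exists and $t\log t$ has slope $-\infty$ at zero. The Lagrange conditions then give functions $f_j,g_j$ with
\[
\Gamma_j(y,x)=e^{(f_j(y)+g_j(x)-c(y,x))/\lambda},\qquad\sum_{j=1}^K\alpha_jf_j=0 .
\]
The entropic optimal coupling $\Gamma_0$ of $\bar p^\lambda$ and $p^\star$ has the same form, with some potentials $f_0,g_0$.

Fix $j\ge1$. Put $E_j=\Gamma_0-\Gamma_j$, $w=g_0-g_j$ and $v=f_j-f_0$. Then $E_j(y,x)$ has the sign of $w(x)-v(y)$. Its row sums vanish and its column sums are $p^\star-p_j$. If $\chi$ is the indicator of $(t,\infty)$ or of $[t,\infty)$, then
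\[
\sum_{y,x}E_j(y,x)\bigl[\chi(w(x))-\chi(v(y))\bigr]=\langle p^\star-p_j,\chi\circ w\rangle\le\eta_j:=\TV(p^\star,p_j),
\]
and every summand is nonnegative. Keep only row $y$ and take $t=v(y)$. The two choices of $\chi$ show that the positive part $(E_j)_+$ and the negative part $(E_j)_-$ each sum to at most $\eta_j$ over that row. Keeping only column $x$ and taking $t=w(x)$ gives the same bounds for columns.

Because $\sum_j\alpha_jf_j=0$, the entrywise geometric mean $\Gamma=\prod_{j\ge1}\Gamma_j^{\alpha_j}$ equals $Q(y,x)h(x)$ for some vector $h$. It lies between $\min_{j\ge1}\Gamma_j$ and $\max_{j\ge1}\Gamma_j$, so
\[
-\sum_{j=1}^K(E_j)_-\le\Gamma_0-\Gamma\le\sum_{j=1}^K(E_j)_+ .
\]
Row sums give $\|\bar p^\lambda-Qh\|_\infty\le\sum_j\eta_j$, and column sums give $\|p^\star-h\|_\infty\le\sum_j\eta_j$. Hence $\|\bar p^\lambda-Qp^\star\|_\infty\le(1+\Lambda)\sum_j\eta_j$, and~\eqref{eq:norm} proves the first claim.

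On a product grid $Q$ factorizes, so it remains to treat one grid, indexed by $0,\dots,l$. The denominator of $Q(y,x)$ is $N(x)=1+s(x)+s(l-x)$, where $s(x)$ is the sum of the first $x$ terms of a positive decreasing sequence. Thus $1+s(l)\le N(x)\le1+2s(l)$, and $\Lambda\le\max N/\min N\le2$.
\end{proof}

When all clients are exact, Theorem~\ref{thm:ent} gives $\bar r^\lambda=r^{\star,\lambda}$. The gap between $r^{\star,\lambda}$ and $r^\star$ is therefore the usual smoothing bias, and it cannot be removed from a bound for this estimator.

\section{Worst-Case Results}
We now show that the bounds for the unregularized barycenter are sharp, using two families of examples.

We describe an example by nonzero vectors $u_0,\dots,u_K\ge0$ that play the role of the shifted rewards, with $u_0$ the true one and $Z=\one^\top u_0$. Zero entries are harmless. For $\xi>0$ put $s=Z/(Z+2n\xi)$ and take
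\[
r^\star=s(u_0+\xi\one),\qquad\hat r_j=s(u_j+\xi\one),\qquad\sigma=s\xi .
\]
These rewards are positive, $Z^\star=Z$, and $\|\hat r_j-r^\star\|_1\le\|u_j-u_0\|_1$. By continuity of $W_2$ and compactness, their barycenters approach the set of barycenters of the example as $\xi\to0$. A lower bound for every barycenter of the example thus transfers to admissible instances with arbitrarily small loss.

\subsection{Chains}
Fix a real number $L\ge2$, an integer $M\ge1$ and $t\in(0,1]$. Let $H$ be Huber's function, equal to $s^2$ for $|s|\le L$ and to $2L|s|-L^2$ otherwise. It is convex, while $\sqrt H$ is increasing and concave on $[0,\infty)$ and vanishes at zero. So $d(x,y)=\sqrt{H(x-y)}$ is a metric on $\R$, and it is Euclidean on $[0,L]$. The set
\[
\X_{L,M}=\{kL:0\le k\le M\}\cup\{kL+1:0\le k<M\}
\]
has spacing $1$ and diameter $L\sqrt{2M-1}$. Let $U_s$ be the uniform distribution on $\{kL+s:0\le k<M\}$.

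\begin{lemma}\label{lem:chain}
Let $\X\subset\R$ be finite and contain $\X_{L,M}$. Suppose that clients of total weight $1-1/L$ report $U_0$, and the others report $(1-t)U_0+tU_L$. Then the unique barycenter is $(1-t)U_0+tU_1$.
\end{lemma}
\begin{proof}
For integers $k,l$ and real $y$, we claim that
\[
C(y,k,l):=\frac{L-1}{L}H(y-kL)+\frac1LH(lL-y)\ge(L-1)(l-k),
\]
with equality exactly when $l-k\in\{0,1\}$ and $y=kL+(l-k)$. This is clear for $l\le k$. For $l>k$ use the tangent lines $H(s)\ge2s-1$ and $H(s)\ge2(L-1)s-(L-1)^2$, which touch only at $s=1$ and $s=L-1$. They give $C\ge(L-1)(2(l-k)-1)$, and the claim follows.

Given $\nu\in\mathcal P(\X)$, glue optimal couplings to obtain $Y\sim\nu$, $AL\sim U_0$ and $BL\sim(1-t)U_0+tU_L$. The objective at $\nu$ is
\[
\E\,C(Y,A,B)\ge(L-1)\E[B-A]=(L-1)t .
\]
This value is attained: let $B-A$ be a Bernoulli$(t)$ variable independent of $A$, and let $Y=AL+(B-A)$. Every minimizer therefore has $B-A\in\{0,1\}$ and $Y=AL+(B-A)$. For $0\le k<M$ we then have $\Pr(A=k,B=k+1)=\Pr(A\le k)-\Pr(B\le k)=t/M$, which determines the law of $Y$.
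\end{proof}

Let $A_q(K,\Delta)$ be the supremum of $\|\bar r-r^\star\|_q/\bar\eps$ over all instances with $K$ equal weights, aspect ratio at most $\Delta$, and $\bar\eps>0$.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\X=\{0,1,\dots,\Delta\}$ with the Euclidean metric and an integer $\Delta\ge2$. Take $\Phi=I$ and $K=\Delta$ equal weights. For all $\bar\eps,Z^\star>0$ there is an instance with a single inexact client in which every barycenter satisfies
\[
\|\hat\theta-\theta^\star\|_2=\|\bar r-r^\star\|_2\ge0.7\min\{\Delta\bar\eps,\ 2Z^\star\}.
\]
\item[(b)] For all $K\ge2$, $\Delta\ge3$ and $1\le q\le\infty$,
\[
\frac1{10}\le\frac{A_q(K,\Delta)}{\Delta^{2/q}\min\{K,\Delta\}^{(1-2/q)_+}}\le22 .
\]
\item[(c)] For all $K\ge2$, $\Delta\ge3$ and $\bar\eps>0$, some instance with $K$ equal weights and aspect ratio at most $\Delta$ has policy loss at least $\min\{K,\Delta\}\,\bar\eps/(5(1-\gamma))$.
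\end{enumerate}
\end{theorem}
\begin{proof}
In Lemma~\ref{lem:chain} take $p^\star=U_0$, and give all shifted rewards the total mass $Z$. Each inexact client has error $2Zt/M$, so
\begin{equation}\label{eq:chain}
\bar\eps=\frac{2Zt}{ML},\qquad\|\bar r-r^\star\|_q=\frac{Zt}M(2M)^{1/q}=\frac L2(2M)^{1/q}\,\bar\eps .
\end{equation}

(a) For the prescribed $\bar\eps$ and $Z=Z^\star$, take $M=1$, $L=\Delta$ and $t=\min\{1,\Delta\bar\eps/(2Z)\}$. The mean local error is at most $\bar\eps$, and the fused error is $\sqrt2Zt=2^{-1/2}\min\{\Delta\bar\eps,2Z\}$.

(b) Theorem~\ref{thm:main} gives $A_1\le4\Delta^2$, $A_2\le22\Delta$ and $A_\infty\le\min\{K,22\Delta\}$. H\"older interpolation gives the upper bound for all $q$.

For the lower bound, let $k$ clients be inexact, so that $L=K/k$. If $q\le2$, take $k=\lfloor K/2\rfloor$, which gives $2\le L\le3$. If $q>2$, take $k=\lceil K/\Delta\rceil\le K/2$, which gives $2\le L\le\Delta$ and $L\ge\frac12\min\{K,\Delta\}$. Let $M\ge1$ be the largest integer with $L\sqrt{2M-1}\le\Delta$, and take $\X=\X_{L,M}$. Then $\Delta^2/L^2<2M+1\le3M$. By~\eqref{eq:chain},
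\[
\frac{\|\bar r-r^\star\|_q}{\bar\eps}\ge\frac13\Delta^{2/q}L^{1-2/q}\ge\frac19\Delta^{2/q}\min\{K,\Delta\}^{(1-2/q)_+}.
\]

(c) Take $L$ as in the case $q>2$, with $M=t=1$ and $Z=L\bar\eps/2$. Regard $\X=\{0,1,L\}$ as the actions of a one-state MDP. Since $p^\star=e_0$ and $\bar p=e_1$, the fused policy plays action $1$ and loses $Z/(1-\gamma)\ge\min\{K,\Delta\}\bar\eps/(4(1-\gamma))$.

In each part, the stated constant leaves room for the perturbation to positive rewards.
\end{proof}

\subsection{Stars}
The sum in~\eqref{eq:linf} cannot be replaced by anything smaller, even when all clients are equally accurate.

\begin{theorem}[Exact worst case in the sup norm]\label{thm:star}
Fix $K\ge2$, any positive weights, and any $\eps_1,\dots,\eps_K\ge0$. The supremum of $\|\bar r-r^\star\|_\infty$ over all finite metric spaces and all instances satisfying~\eqref{eq:acc} equals $\sum_j\eps_j$.
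\end{theorem}
\begin{proof}
The upper bound is~\eqref{eq:linf}. For the lower bound, join $K$ rays at a center $o$ and use the path metric. Let $\X$ consist of $o$ and, on each ray $j$, the points $z_j$ and $y_j$ at distances $1$ and $L_j=1/\alpha_j$ from $o$. For $Z>\sum_j\eps_j$ take $u_0=Ze_o$ and $u_j=Ze_o+\eps_je_{y_j}$. Then $p_j=(1-t_j)e_o+t_je_{y_j}$, where $t_j=\eps_j/(Z+\eps_j)$ and $\sum_jt_j<1$.

Suppose that the clients $k$ in a set $A$ are at $y_k$ and the others are at $o$. Their weighted squared distance to the point at distance $s$ along ray $j$ is
\[
\sum_{k\in A}L_k+s^2+2s\bigl(|A|-2\cdot\one_{j\in A}\bigr)\ \ge\ \sum_{k\in A}(L_k-1).
\]
Equality holds exactly when $A=\emptyset$ and the point is $o$, or $A=\{j\}$ and the point is $z_j$. Gluing optimal couplings shows that the objective is at least $\sum_kt_k(L_k-1)$. This value is attained by letting $A=\{k\}$ with probability $t_k$ and $A=\emptyset$ otherwise. Every barycenter must therefore satisfy the equality conditions, which force $\bar p(o)=1-\sum_kt_k$. The reward error at $o$ is $Z\sum_kt_k$, and this tends to $\sum_k\eps_k$ as $Z\to\infty$.
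\end{proof}

\subsection{Weak Clients}
The threshold $1/(2\Delta)$ in Theorem~\ref{thm:main} cannot be raised. On the Euclidean lattice $\{0,\dots,\Delta\}$, let clients of total weight $\beta>1/(2\Delta)$ report $e_\Delta$, and let the others report $p^\star=e_0$. The objective is linear in $\nu$. The coefficient of $\nu(1)$ minus that of $\nu(0)$ is $1-2\beta\Delta<0$, so every barycenter vanishes at $0$. The sup-norm error is then $Z^\star$, although all remaining clients are exact.

The Wasserstein bound in~\eqref{eq:l1} is also optimal for $\rho=1$, including its constant. On a two-point space $W_2^2=D^2\TV$, so two clients with $\alpha_2>\frac12$ have barycenter $p_2$. Take $u_0=u_1=Ze_0$ and $u_2=Ze_0+\eps e_1$. Then $W_2^2(\bar p,p^\star)=D^2\eps/(Z+\eps)$. Its ratio to $2D^2\bar\eps/Z$ tends to one as $\eps\to0$ and $\alpha_2\to\frac12$.

\section{Discussion}
These results clarify the comparison with parameter averaging. The averaged reward $\sum_j\alpha_j\hat r_j$ has error at most $\bar\eps$ in every $\ell_q$ norm, whereas the barycenter can amplify the Euclidean error by a factor of order $\Delta$, even on a one-dimensional lattice. The accuracy assumption~\eqref{eq:acc} alone therefore cannot make barycentric fusion uniformly better than averaging. The barycenter does have a provable advantage against a light group of very inaccurate clients, which can move the average arbitrarily far. This advantage shrinks as the lattice is refined.

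Some questions remain open. We have not optimized the constant $22$. For general $K$ and $q$ our lower bounds use non-Euclidean metrics, so particular lattices may admit better constants. For the entropic barycenter we have proved only a sup-norm bound, and we do not know whether a Euclidean bound like~\eqref{eq:l2} holds uniformly in $K$ and $\lambda$.

\section{Conclusion}
Barycentric reward fusion is linearly stable. Its worst-case Euclidean amplification has order $D/\delta$, and its worst-case sup-norm error over all geometries is exactly the sum of the local errors. In particular, for a fixed set of clients with given $\ell_1$ accuracies, the policy guarantee does not depend on the discretization.

\end{document}
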